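# The Privacy Price of Economies of Scope

Claude

*Autonomous unpublished manuscript*

## An Exact Frontier for Gaussian Disclosure among Many Data Holders

**Abstract**

Firms that hold different covariates on the same individuals predict better together than apart. This paper determines how much they must disclose to obtain that gain without merging. The setting is Bayesian linear regression with independent Gaussian covariates, i.i.d. coefficients with any mean-zero prior of finite variance, and a sample size proportional to the number of covariates. There are many firms of equal size, each holding many covariates. I derive the exact limiting frontier between the value of data and the Shannon information disclosed, over all adaptive mechanisms in which firms publish linear statistics of their own data with Gaussian noise. The number of rounds is unrestricted. The frontier is generated by a one-dimensional variational problem, which reduces to an explicit integral when predictions explain at most half of the variance. The required disclosure per individual is proportional to the number of firms. For sub-Gaussian priors and at least logarithmically many covariates per firm, nonlinear messages cannot improve this order. Whether they can improve the constant is left open.

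**JEL Classification:** C11, D83, L40.

**Keywords:** Value of Data, Economies of Scope, Privacy, Federated Learning.

## 1 Introduction

The efficiency case for combining datasets rests on a statistical externality. A covariate that one firm lacks is noise in its regression, so access to a rival's covariates helps it learn the effects of its own. Rizzi (2025) formalizes these economies of scope and shows how they encourage acquisitions. He concludes that policy faces a trilemma between privacy, competition and efficiency, and suggests that remedies such as federated learning can preserve the gains. Following Hayek (1945), he asks whether dispersed knowledge must end up centralized.

A model that compares separate datasets with a merged one cannot evaluate such remedies. Separate firms can exchange noisy forecasts, update their estimates, and exchange better forecasts. They can choose whom to report on, how precisely, and when. How much must they reveal about individuals to obtain a given part of the gain from merging?

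I answer this question for an industry of $F$ firms that observe common outcomes and independent Gaussian covariates, when both $F$ and the number of covariates per firm are large. Firms may publish any sequence of linear statistics of their own data with Gaussian noise, each chosen in light of everything published before.

Let $n$ be the number of observations per covariate. Let $g(s)$ be the variance of a coefficient that is explained by a Gaussian signal of precision $s$. Without disclosure, the industry's data are worth $g(n)$. When $g(s)\le 1/2$, the best disclosure schedule for raising the value to $g(s)$ reveals

$$
F\times\frac n2\int_n^s\frac{du}{u\,[\,n-u(1-g(u))\,]_+}
\tag{1}
$$

nats per individual, to leading order in $F$. Theorem 1 gives the general formula. It shows that no mechanism in the class improves on these schedules and lotteries among them.

The formula reflects a feedback. A firm can remove from its rivals' regressions only the part of its contribution that it has itself learned. It learns more only when its rivals do the same for it. Early disclosures are therefore expensive, but they make later ones cheaper. The main work is to prove that no adaptive scheme escapes this constraint.

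**Roadmap.** Section 2 describes the model. Section 3 bounds what firms can learn from disclosures. Section 4 derives the frontier, Section 5 applies it, and Section 6 concludes. Appendix A contains the proofs.

**Related Literature.** The value of pooled data is known for Gaussian priors (Tse and Hanly 1999; Rizzi 2025) and for broad classes of i.i.d. priors (Reeves and Pfister 2019; Barbier et al. 2019). I study the range between separation and pooling, measuring information as in Sims (2003). Dasaratha, Ortner, and Zhu (2025) study markets in which buyers average models trained by competing firms.

Work on learning from dispersed covariates includes communication bounds for estimating a correlation (Hadar et al. 2019), information-theoretic costs of decentralization (Jose and Simeone 2021), and guarantees for exchanging predictions (Collina et al. 2025; Bateni et al. 2026). Auddy, Cai, and Chakraborty (2026) obtain minimax rates under differential privacy. To my knowledge, no earlier work gives an exact value–disclosure frontier in the proportional regime.

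The mechanism that attains the frontier is a form of approximate message passing (Bayati and Montanari 2011). Ma, Lu, and Baron (2017) distribute that algorithm across covariates. Zhu, Beirami, and Baron (2016) optimize compression rates within a distributed version of it. Celentano, Montanari, and Wu (2020) and Montanari and Wu (2024) prove its optimality among first-order methods with a fixed number of iterations. My converse allows any number of steps and prices the information they reveal.

The cost of a single disclosure is the classical one from noisy and sequential Gaussian source coding (Wolf and Ziv 1970; Tatikonda, Sahai, and Mitter 2004). Here the quality of the source depends on other firms' past disclosures. Optimal protocols built from many small messages also appear in Ma and Ishwar (2013) and Braverman et al. (2013).

## 2 Model Setup

### 2.1 Data-Generating Process

There are $N$ individuals and $Z$ covariates, with

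$$
y=X\theta+\sigma w,\qquad \theta=\beta/\sqrt Z .
$$

The entries of $X\in\mathbb R^{N\times Z}$ and $w\in\mathbb R^N$ are independent standard normals. The coefficients $\beta_k$ are i.i.d. and independent of $(X,w)$, with a known prior of mean zero and variance $\rho\in(0,1)$. Setting $\sigma^2=1-\rho$ normalizes the outcome variance to one. A Gaussian prior gives Rizzi's model.

The outcomes $y$ are public. Firm $f\in\{1,\dots,F\}$ privately holds a block $X_f$ of $K=Z/F$ columns, with coefficients $\theta_f=\beta_f/\sqrt Z$.

**Assumption 1 (Many firms with many covariates).** As $Z\to\infty$, $N/Z\to n\in(0,\infty)$, $F\to\infty$ and $K\to\infty$.

### 2.2 Disclosure

Let $H_t$ be the public history after $t$ steps. It consists of $y$, an independent random seed, and publications $p_1,\dots,p_t$.

**Definition 1.** A ***Gaussian mechanism*** has a finite number $L$ of steps, which may grow arbitrarily fast with $Z$. At step $t$ it selects a firm $f_t$ and weights $A_t\in\mathbb R^{N\times K}$ as measurable functions of $H_{t-1}$. The firm publishes

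$$
p_t=\langle A_t,X_{f_t}\rangle+\varepsilon_t ,
$$

where $\varepsilon_t$ is a fresh standard normal.

The scale of $A_t$ sets the precision, and zero weights allow early stopping. The class includes noisy releases of records, fitted values and gradients of linear models. Computation between steps is unrestricted. Write $H=H_L$.

### 2.3 Designer's Problem

After the last step, firm $f$ forms $\hat\theta_f=\mathbb E[\theta_f\mid H,X_f]$. The prediction for a new individual with covariates $(x_f)_f$ is $\sum_f x_f'\hat\theta_f$.

**Definition 2.** The ***value*** and the ***leakage*** of a mechanism are

$$
V=\rho-\mathbb E|\theta-\hat\theta|^2,\qquad \Lambda=\mathcal I(X;H\mid y),
$$

where $\mathcal I$ is mutual information in nats.

Thus $V$ is the reduction in mean squared prediction error. Given a weight $\kappa>0$ on privacy, the designer solves

$$
W_Z(\kappa)=\sup\Big\{V-\kappa\frac{\Lambda}{NF}\Big\}
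$$

over Gaussian mechanisms. Firms follow the chosen mechanism.

## 3 Prediction under Disclosure

### 3.1 Training Information

For one coefficient $\beta_1$ and an independent standard normal $\xi$, let

$$
g(s)=\operatorname{Var}\big(\mathbb E[\beta_1\mid \sqrt s\,\beta_1+\xi]\big)\in[0,\rho].
$$

The derivative of $g$ is the expected squared posterior variance (Guo et al. 2011). Hence $0\le g'(s)\le 3/s^2$.

For each firm, define an operator on $\mathbb R^{N\times K}$ and a scalar by

$$
C_{f,t}=\Big(I+\sum_{r\le t:\,f_r=f}A_r\otimes A_r\Big)^{-1},\qquad
\Lambda_{f,t}=-\tfrac12\log\det C_{f,t}.
$$

The operator is the posterior covariance that the same weights would produce for $X_f$ if they had been fixed in advance and $y$ were ignored. For $a\in\mathbb R^K$, define the symmetric $N\times N$ matrix $U_{f,t}(a)$ by

$$
e'U_{f,t}(a)e=\langle ea',(I-C_{f,t})ea'\rangle,\qquad e\in\mathbb R^N .
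$$

This is the disclosed part of the covariance of $X_fa$. It increases with $t$ and lies between $0$ and $|a|^2I$. The residual covariance and the ***training information*** are

$$
\Gamma_t=\sigma^2I+\sum_f\big(|\theta_f|^2I-U_{f,t}(\theta_f)\big),\qquad
J_t=\frac1N\operatorname{tr}\Gamma_t^{-1}.
$$

We have $J_0\to1$ in probability and $J_t\le\sigma^{-2}$. Each step lowers $\Gamma_t$ by a matrix of rank at most one, so it raises $J_t$ by at most $1/(N\sigma^2)$.

**Lemma 1 (Leakage).** *For every $F$ and every Gaussian mechanism with finite leakage,*

$$
\Big|\Lambda-\mathbb E\sum_f\Lambda_{f,L}\Big|\le N\log(1/\sigma).
$$

*The leakage is finite if and only if the expectation is finite.*

### 3.2 What Firms Can Know

Each firm has a growing subspace of *disclosed directions* in $\mathbb R^K$. Start from $\{0\}$ and put $\delta=K^{-1/2}$. After step $t$, as long as some unit vector $a$ orthogonal to the current subspace has $\operatorname{tr}U_{f,t}(a)>\delta N$, add such a vector by a fixed measurable rule. Let $\Pi_{f,t}$ be the orthogonal projection on the result.

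For $s>n$, let $T(s)$ be the last $t\le L$ with $nJ_t\le s$, or $0$ if there is none.

**Lemma 2 (Training information limits knowledge).** *Under Assumption 1, consider Gaussian mechanisms with $\Lambda=O(NF)$. For every $s>n$, the following quantities tend to zero in probability:*

$$
\text{(a)}\ \ \frac1F\sum_f\Big(\frac{|\Pi_{f,T(s)}\beta_f|^2}{K}-g(s)\Big)_+,
\qquad
\text{(b)}\ \ \mathbf 1\{T(s)=L\}\big(\rho-g(s)-|\theta-\hat\theta|^2\big)_+ .
$$

Part (b) bounds the final value. Part (a) constrains the whole path. While $nJ_t\le s$, the directions a typical firm has disclosed capture at most $g(s)$ of the variance of its coefficients.

## 4 Design Choice

### 4.1 The Frontier

Suppose firms have learned variance $q$, of which they have disclosed $u$ for a given individual. Disclosing a further $du$ costs each firm $du/(2(q-u))$ nats. The individual contributes $j=1/(1-u)$ to the training information. The marginal cost of $j$ is therefore

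$$
c(j,q)=\frac{1}{2j\,[\,1-(1-q)j\,]_+},\qquad \text{with } 1/0=\infty .
$$

**Definition 3.** A ***schedule*** on $[1,x)$ is a convex function $\lambda$ with $\lambda(1)=1$ and slope at least one. The ***privacy price*** of training information $x\ge1$ is

$$
B(x)=\inf_\lambda\int_1^x c\big(\lambda(v),g(nv)\big)\,dv,\qquad B(1)=0 .
$$

When the training information is $v$, the schedule reports on a fraction $1/\lambda'(v)$ of the individuals, all at level $j=\lambda(v)$. Convexity means that this group can only shrink.

**Theorem 1 (Value–disclosure frontier).** *Under Assumption 1:*

1. *If $B(x)<\infty$, there are Gaussian mechanisms with $\liminf V\ge g(nx)$ and $\limsup\Lambda/(NF)\le B(x)$.*
2. *For every $\kappa>0$,*

$$
\lim_{Z\to\infty}W_Z(\kappa)=\max_{x\ge1}\{g(nx)-\kappa B(x)\}.
$$

The limiting frontier is thus the least nondecreasing concave function above the curve $(B(x),g(nx))$. Lotteries fill any nonconcave portions. Nothing is gained by treating firms unequally, by mixing different individuals' fitted values, or by adapting the schedule to the realized data.

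### 4.2 The Optimal Schedule

Let $\bar x$ be the smallest solution above one of $x(1-g(nx))=1$.

**Corollary 1 (Even and concentrated disclosure).** *The price $B(x)$ is finite if and only if $x<\bar x$. If $v(1-g(nv))\ge1/2$ on $[1,x]$, and in particular if $g(nx)\le1/2$, the even schedule $\lambda(v)=v$ is optimal and*

$$
B(x)=\int_1^x\frac{dv}{2v\,[\,1-v(1-g(nv))\,]_+}.
$$

*If $g(n)>1/2$, the even schedule is strictly suboptimal for all $x>1$ close enough to one.*

Substituting $u=nv$ gives (1). Intuitively, further disclosure about one individual becomes more costly, but it also becomes more useful as her residual variance falls. The second force can dominate only when most of the outcome variance is predictable.

For a Gaussian prior, $g(s)=\rho^2s/(1+\rho s)$. Let $s_-<0<s_+$ be the roots of

$$
\rho\sigma^2s^2+(1-\rho n)s-n=0 .
$$

Then $n\bar x=s_+$, and $g(s_+)$ is the limiting value of the merged dataset (Tse and Hanly 1999).[^1]

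**Corollary 2 (Gaussian prior).** *For a Gaussian prior, the infimum defining $B$ can be restricted to linear schedules. If also $g(n)\le1/2$, then for $s\in[n,s_+)$ the least limiting leakage per firm and individual at which Gaussian mechanisms attain value $g(s)$ is*

$$
\frac12\Big[\log\frac sn+\gamma\log\frac{s_+-n}{s_+-s}+(\gamma-1)\log\frac{s-s_-}{n-s_-}\Big],
\qquad
\gamma=\frac{-s_-(1+\rho s_+)}{s_+-s_-}.
\tag{2}
$$

[^1]: This agrees with Rizzi's Theorem 1 at $t=p=1$ once the noise term $\sigma^2$ in his fixed point is divided by the total covariate variance $\rho$.

### 4.3 Nonlinear Disclosure

In a *general mechanism*, the public history selects a firm, which publishes any randomized function of its data and that history. Messages may be discrete or have densities. Value and leakage are as in Definition 2.

**Theorem 2 (The order is universal).** *Suppose Assumption 1 holds, the prior is sub-Gaussian and $K\ge\log Z$. For every $\epsilon>0$ there is $b_0>0$ such that all general mechanisms with $\Lambda\le b_0NF$ satisfy $\limsup V\le g(n)+\epsilon$.*

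## 5 Applications

### 5.1 Data-driven Acquisitions

With a Gaussian prior, Theorem 1 shows that separate firms can obtain any fixed share below one of the gain from merging. The leakage per data entry is about $B(x)/K$, which tends to zero. In this model, almost all of the prediction gain is available without an acquisition.

Take $\rho=1/2$ and $n=1$. The separate datasets are worth $0.167$ and the merged dataset is worth $0.191$. By (2), half of the gain costs about $0.63$ bits per firm and individual. Nine tenths cost about $2.03$ bits.

### 5.2 Data Pools

The price in Theorem 1 is paid once per firm. At a fixed value above $g(n)$, doubling the number of firms doubles the leakage per individual. This gives the trilemma a quantitative form.

A trusted clearing house changes the trade-off if it adds firms' statistics before publishing them. It can run the construction in Appendix A.4 as though the industry were one firm. It then approaches $g(nx)$, for any $x<\bar x$, with public leakage $O(N)$. Under the conditions of Theorem 2, firms that publish separately need order $NF$. A pool can therefore add to the firms' options even if it never receives raw records.

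## 6 Conclusion

For many firms using Gaussian disclosure, economies of scope have an exact privacy price, determined by the sample ratio $n$ and the scalar function $g$. For nonlinear mechanisms I have proved only that the order in the number of firms is the same. The exact constant for those mechanisms remains open, as do the cases of few firms and of correlated covariates. Leakage here is an average, so the results give no worst-case guarantee to an individual.

## A Proofs

### A.1 Proof of Lemma 1

Given $\theta$ and the seed, the joint density of $(X,y,p_1,\dots,p_t)$ is a constant times

$$
\exp\Big(-\frac{\|X\|_F^2}{2}-\frac{|y-X\theta|^2}{2\sigma^2}-\frac12\sum_{r\le t}\big(p_r-\langle A_r,X_{f_r}\rangle\big)^2\Big).
\tag{3}
$$

The weights are functions of the history. So $X$ is Gaussian given $(\theta,H_t)$, with precision

$$
\bigoplus_fC_{f,t}^{-1}+\sigma^{-2}I\otimes\theta\theta'.
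$$

The determinant of this operator is $\det(\Gamma_t/\sigma^2)\prod_f\det C_{f,t}^{-1}$. Subtracting Gaussian entropies gives

$$
\mathcal I(X;H\mid y,\theta)=\mathbb E\sum_f\Lambda_{f,L}-\frac12\mathbb E\log\frac{\det\Gamma_0}{\det\Gamma_L}.
$$

The subtracted term lies in $[0,N\log(1/\sigma)]$ by Jensen's inequality.

Since $H$ is independent of $\theta$ given $(X,y)$,

$$
\Lambda=\mathcal I(X;H\mid y,\theta)+\mathcal I(\theta;H\mid y).
$$

Finally, $0\le\mathcal I(\theta;H\mid y)\le\mathcal I(\theta;X,y)=\mathcal I(\theta;y\mid X)\le N\log(1/\sigma)$. ∎

### A.2 Proof of Lemma 2

Fix $s<s_1<s_2$ and an integer $k$. Divide each firm's covariates into blocks of size $k$, ignoring a remainder whose share vanishes. Let $\mathcal S$ be a uniformly drawn block and $f$ its owner. Let $\Gamma^{-f}_t$ be $\Gamma_t$ without the term of firm $f$.

**Step 1: A stopped history is no better than a Gaussian signal.** Give an observer the seed, $X_f$, and all coefficients outside $\mathcal S$. These are independent of $\beta_{\mathcal S}$. Integrating the other firms' data out of (3), the likelihood ratio of $H_t$ against $\beta_{\mathcal S}=0$ is

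$$
\exp\big(\beta_{\mathcal S}'h_t-\tfrac12\beta_{\mathcal S}'D_t\beta_{\mathcal S}\big),
\qquad
D_t=\frac1Z X_{\mathcal S}'(\Gamma_t^{-f})^{-1}X_{\mathcal S},
$$

for a vector $h_t$ known to the observer.

The matrix $D_t$ increases with $t$. It is known before $p_t$ is published, and $D_0$ is known before $y$ is seen. Stop the observer just before $D_t\preceq s_2I$ first fails, or at $L$ if it never does. Let $D$ be the stopped matrix, with $D=0$ if $y$ is never seen. Then give her an additional signal with law $\mathcal N((s_2I-D)\beta_{\mathcal S},\,s_2I-D)$.

Her total likelihood ratio is now $\exp(\beta_{\mathcal S}'z-s_2|\beta_{\mathcal S}|^2/2)$ for a statistic $z$. It integrates to one for every $\beta_{\mathcal S}\in\mathbb R^k$, which identifies the moment generating function of $z$ at $\beta_{\mathcal S}=0$. It follows that $z\sim\mathcal N(s_2\beta_{\mathcal S},s_2I)$ and that $z$ is sufficient.

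Let $\hat b$ be any estimator available to her. Put $e=\beta_{\mathcal S}-\mathbb E[\beta_{\mathcal S}\mid z]$, and let $d$ be a unit vector along $\hat b-\mathbb E[\beta_{\mathcal S}\mid z]$. Then

$$
|\beta_{\mathcal S}-\hat b|^2\ge|e|^2-(e'd)^2 .
$$

As $k\to\infty$, $|e|^2/k\to\rho-g(s_2)$ in $L^1$. Also, $\mathbb E(e'd)^2$ is at most the expected maximum of $k$ i.i.d. integrable posterior variances, which is $o(k)$. Therefore

$$
\mathbb E\big(\rho-g(s_2)-|\beta_{\mathcal S}-\hat b|^2/k\big)_+\le\omega(k),
\tag{4}
$$

where $\omega(k)\to0$ depends only on the prior and $s_2$.

**Step 2: The observer is not stopped too early.** Let $T_f$ be the last $t$ with $(n/N)\operatorname{tr}(\Gamma_t^{-f})^{-1}\le s_1$, or $0$ if there is none. The observer recognizes this date when she reaches it. Since

$$
\|(\Gamma_t^{-f})^{-1}-\Gamma_t^{-1}\|\le|\theta_f|^2/\sigma^4=o_P(1),
$$

we have $T(s)\le T_f$ with probability tending to one.

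Given $(\theta,H)$, the matrix $X$ is Gaussian with some mean $m$ and covariance $\Sigma\preceq I$. Conditioning on $y$ is an update of rank at most $N$, and $1-a\le-\log a$. Hence

$$
\operatorname{tr}(I-\Sigma)\le2\sum_f\Lambda_{f,L}+N .
$$

Write $X=m+\Sigma^{1/2}G$, where $G$ is standard Gaussian and independent of $(\theta,H)$. Because $\mathbb E\|m\|_F^2=\mathbb E\operatorname{tr}(I-\Sigma)$, Lemma 1 gives

$$
\mathbb E\|X-G\|_F^2\le2\,\mathbb E\operatorname{tr}(I-\Sigma)=O(NF)=o(NZ).
$$

Thus $\|X_{\mathcal S}-G_{\mathcal S}\|_F^2=o_P(N)$.

The matrix $R=(\Gamma^{-f}_{T_f})^{-1}$ has norm at most $\sigma^{-2}$ and is independent of $G$. By Chebyshev's inequality, $D_{T_f}=(\operatorname{tr}R/Z)I+o_P(1)$. So $D_{T_f}\preceq s_2I$, and the observer sees $H_{T_f}$, with probability tending to one.

**Step 3: Part (b).** On $\{T(s)=L\}$, outside an event of vanishing probability, the observer can compute $\hat\theta_f$. Apply (4) with $\hat b=\sqrt Z\hat\theta_{\mathcal S}$ and average over blocks, using convexity of the positive part. Let $Z\to\infty$, then $k\to\infty$, then $s_2\downarrow s$.

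**Step 4: Part (a).** Put $\Pi=\Pi_{f,T_f}$. The sum of $\operatorname{tr}U_{f,L}(a)$ over an orthonormal basis is $\operatorname{tr}(I-C_{f,L})\le2\Lambda_{f,L}$. So $\operatorname{rank}\Pi\le2\Lambda_{f,L}/(\delta N)$, whose expectation is $O(\sqrt K)$. Consequently the diagonal block $\Pi_{\mathcal{SS}}$ tends to zero in probability.

When the observer sees $H_{T_f}$, she can compute

$$
\hat b=(\Pi\beta_f)_{\mathcal S}-\Pi_{\mathcal{SS}}\beta_{\mathcal S},
$$

which differs from $(\Pi\beta_f)_{\mathcal S}$ by $o_P(1)$. Averaging (4) over the blocks of each firm gives

$$
\mathbb E\big(\rho-g(s_2)-|\beta_f-\Pi\beta_f|^2/K\big)_+\le\omega(k)+o(1).
$$

Now $|\beta_f|^2/K\to\rho$ in $L^1$, and $|\Pi_{f,T(s)}\beta_f|\le|\Pi\beta_f|$ on $\{T(s)\le T_f\}$. Pythagoras' theorem and the limits in Step 3 give (a). ∎

### A.3 Proof of Theorem 1: Upper Bound

We may assume $\Lambda\le NF/\kappa$, since otherwise the objective is negative.

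Fix $\eta\in(0,\sigma^2/4)$ and a grid $n=s_0<\dots<s_M=n/\sigma^2$ with $g(s_l)-g(s_{l-1})\le\eta/2$. Put

$$
T_0=0,\qquad T_l=T(s_l),\qquad q_l=g(s_l)+2\eta,\qquad a_f=\beta_f/\sqrt K .
$$

Then $T_M=L$. Call firm $f$ *regular* if $|a_f|\le1$ and $|\Pi_{f,T_l}a_f|^2\le q_l-\eta$ for all $l\ge1$. By Lemma 2(a), the share of irregular firms is $o_P(1)$. By uniform integrability, so is their contribution to $F^{-1}\sum_f|a_f|^2$.

**Step 1: The leakage of one firm.** Fix a regular firm and put $a=\Pi_{f,T_l}a_f$. We can write $U_{f,t}(a)=R_aR_a'$ with $R_a$ linear in $a$ and $\|R_a\|_F^2\le N|a|^2$. For $t\le T_l$, the definition of $\Pi_{f,T_l}$ gives $\|R_{a_f-a}\|_F^2\le\delta N$. Hence, in trace norm,

$$
\|U_{f,t}(a_f)-U_{f,t}(a)\|_1\le2N\sqrt\delta\qquad(t\le T_l).
\tag{5}
$$

Next,

$$
\Lambda_{f,T_l}-\Lambda_{f,T_{l-1}}\ \ge\ \frac12\log\frac{\det(q_lI-U_{f,T_{l-1}}(a))}{\det(q_lI-U_{f,T_l}(a))}.
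\tag{6}
$$

To see this, freeze the realized weights and let $\tilde X\sim\mathcal N(0,C_{f,T_{l-1}})$. The left side is the information that the firm's intervening measurements would carry about $\tilde X$. The right side is their information about $\tilde Xa$ plus independent $\mathcal N(0,(q_l-|a|^2)I)$ noise. So (6) follows from data processing and holds for every realization.

Let $u_{fil}$ be the $i$-th largest eigenvalue of $U_{f,T_l}(a_f)$, capped at $q_l-\eta$. Set $u_{fi0}=0$, and set all $u_{fil}=0$ for irregular firms. By Weyl's inequality, $u_{fil}$ is nondecreasing in $l$.

The $\ell^1$ distance between ordered eigenvalues is at most the trace distance between the matrices. Since $U_{f,t}(a)\preceq(q_l-\eta)I$, (5) shows that capping changes the eigenvalues by at most $2N\sqrt\delta$ in total. It also lets us replace the eigenvalues in (6) by $u_{fi,l-1}$ and $u_{fil}$, at a cost of at most $3N\sqrt\delta/\eta$. Summing over $l$,

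$$
\Lambda_{f,L}\ge\sum_i\Psi(u_{fi1},\dots,u_{fiM})-\frac{3MN\sqrt\delta}{\eta},
\qquad
\Psi(u)=\frac12\sum_{l=1}^M\log\frac{q_l-u_{l-1}}{q_l-u_l},
$$

where $u_0=0$. The bound is trivial for irregular firms.

**Step 2: Averaging over firms.** For $l<M$, the variable $u_l$ enters $\Psi$ through $\frac12\log\frac{q_{l+1}-u_l}{q_l-u_l}$. This is convex because $q_{l+1}\ge q_l$. The term in $u_M$ is also convex, so $\Psi$ is convex.

Let

$$
\bar u_{il}=\frac1F\sum_fu_{fil},\qquad j_{il}=\frac1{1-\bar u_{il}},\qquad x_l=\frac1N\sum_ij_{il}.
$$

Jensen's inequality and the substitution $j=1/(1-u)$ give

$$
\frac1{NF}\sum_f\Lambda_{f,L}\ \ge\ \sum_l\frac1N\sum_i\int_{j_{i,l-1}}^{j_{il}}c(j,q_l)\,dj-o(1).
\tag{7}
$$

We next compare $x_l$ with $J_{T_l}$. Write $\Gamma_{T_l}=(\sigma^2+|\theta|^2)I-\bar U$, where $\bar U=F^{-1}\sum_fU_{f,T_l}(a_f)$. Let $\phi(u)=1/(1-u)$ for $u\le1-\sigma^2/2$, continued linearly beyond that point. Then $\phi$ is convex and Lipschitz, and $J_{T_l}=N^{-1}\operatorname{tr}\phi(\bar U)+o_P(1)$.

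By Ky Fan's inequality, the eigenvalues of $\bar U$ are majorized by the averages of the firms' ordered eigenvalues. Capping and dropping irregular firms changes these averages by $o_P(N)$ in total. Therefore

$$
x_l\ge J_{T_l}-o_P(1).
$$

Let $l^*$ be the first $l\ge1$ with $T_l=L$, and put $x^*=x_{l^*}$. For $1\le l<l^*$, the bound on the jumps of $J$ gives $nJ_{T_l}\ge s_l-o(1)$. Also $x_0=1$. So, with probability tending to one,

$$
g(s_l)\le g(nv)+\eta\qquad\text{for all }1\le l\le l^*\text{ and }v\ge x_{l-1}.
\tag{8}
$$

**Step 3: Rearrangement.** Take the intervals $[j_{i,l-1},j_{il})$ with $l\le l^*$. Shrink each by the factor $1/N$ and lay them end to end on $[1,x^*)$, in increasing order of $l$. Let $j(v)$ be the original point placed at $v$. The intervals with index $l$ fill $[x_{l-1},x_l)$. Since $c$ decreases in $q$, (8) shows that the sum in (7) is at least

$$
\int_1^{x^*}c\big(j(v),g(nv)+3\eta\big)\,dv .
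$$

Under Lebesgue measure, $j(\cdot)$ has density $\alpha(j)=N^{-1}\#\{i:j_{il^*}>j\}$ on $[1,\infty)$. This density is nonincreasing and at most one. The increasing rearrangement $\lambda$ of $j(\cdot)$ is the inverse of $j\mapsto1+\int_1^j\alpha$, so it is a schedule.

Now use the identity

$$
c(j,q)=\frac1{2j}+\int_q^1\frac{dr}{2\,[\,1-(1-r)j\,]_+^2}.
$$

Rearrangement leaves the integral of the first term unchanged. For each $r$, the second term integrates an increasing function of $j(v)$ over $\{v:g(nv)+3\eta<r\}$. This set is an initial segment, so the increasing rearrangement can only lower that integral.

Let $B_\eta$ denote $B$ with $g+3\eta$ in place of $g$. We have shown that, with probability tending to one,

$$
\frac1{NF}\sum_f\Lambda_{f,L}\ge B_\eta(x^*)-o(1).
$$

**Step 4: Limits.** Lemma 2(b) and (8) give $V\le\mathbb E\,g(nx^*)+\eta+o(1)$. Since $g$ is bounded and each $\Lambda_{f,L}\ge0$, Lemma 1 yields

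$$
\limsup W_Z(\kappa)\le\eta+\sup_x\{g(nx)-\kappa B_\eta(x)\}.
$$

Let $\eta\downarrow0$ and choose nearly optimal pairs $(x_\eta,\lambda_\eta)$. Finite cost forces $v\le\lambda_\eta(v)\le1/(\sigma^2-3\eta)$. Along a subsequence, $x_\eta\to x$ and the convex functions $\lambda_\eta$ converge pointwise on $[1,x)$ to a schedule. By Fatou's lemma, $B(x)$ is at most the lower limit of their costs. This proves the upper bound. The same argument with $\eta=0$ shows that the maximum is attained. ∎

### A.4 Proof of Theorem 1: Attainment

I use the following state evolution theorem (Javanmard and Montanari 2013; see Celentano, Montanari, and Wu 2020 for recursions with memory).

Divide the individuals into finitely many groups with limiting shares. Let $e^l\in\mathbb R^N$ and $\zeta^l\in\mathbb R^Z$ be independent noise vectors with i.i.d. Gaussian entries. Starting from $r^0=y$, consider finitely many rounds of

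$$
z^l=\frac{\sqrt Z}{N}X'r^l-\sum_{1\le m\le l}\xi_{lm}b^m,\qquad
b^{l+1}=\psi_l(z^0+\zeta^0,\dots,z^l+\zeta^l),
$$

$$
d^l=\frac{Xb^l}{\sqrt Z}-\sum_{m<l}\omega_{lm}r^m,\qquad
r^l=\varphi_l(y,d^1+e^1,\dots,d^l+e^l).
$$

The functions $\psi_l$ and $\varphi_l$ are Lipschitz and act coordinatewise, and $\varphi_l$ may depend on the group. There are deterministic constants $\xi_{lm},\omega_{lm}$ for which the empirical distributions converge in probability, with second moments, to the following limits.

- Across covariates, $z^l$ behaves as $(\mathbb E\,\partial_y\varphi_l)\beta_1$ plus Gaussian noise of variance $\mathbb E\varphi_l^2/n$, independent of $\beta_1$. These expectations average over groups.
- Within each group, $(X\theta,d^1,d^2,\dots)$ behaves as a centered Gaussian vector $(G,G_1,G_2,\dots)$, independent of $w$ and the $e^l$. Its second moments are the limiting second moments of $(\beta,b^1,b^2,\dots)$.

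**Step 1: Discretize the schedule.** Take a schedule of finite cost on $[1,x)$ and a point $x'\in(1,x)$. If $x=1$, only the computation of $b^1$ below is needed.

The function $1-(1-g(nv))\lambda(v)$ is locally Lipschitz. It is therefore positive on $[1,x']$, because a zero would make the cost infinite. Choose a fine grid $1=x_0<\dots<x_M=x'$ and set

$$
\lambda_l=\lambda(x_l),\qquad u_l=1-\frac1{\lambda_l},\qquad
\alpha_l=\frac{x_l-x_{l-1}}{\lambda_l-\lambda_{l-1}} .
$$

The $\alpha_l$ are nonincreasing and at most one. In round $l$, the first $\lfloor\alpha_lN\rfloor$ individuals are *active*.

**Step 2: Choose the functions.** Fix a small $\eta>0$. Suppose inductively that $z^{l-1}$ is a signal of limiting precision $nx_{l-1}$. This holds for $l=1$.

Give $\zeta^{l-1}$ a small positive variance, and approximate the posterior mean given $z^{l-1}+\zeta^{l-1}$ by a bounded Lipschitz function. Let $b^l$ be the least-squares projection of $\beta$, under the limiting law, on this function and $b^1,\dots,b^{l-1}$. Then $b^l$ has bounded entries, and $G-G_l$ is independent of $G_1,\dots,G_l$. For a good enough approximation,

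$$
q_l:=\operatorname{Var}G_l\ge g(nx_{l-1})-\eta .
$$

If the grid is fine and $\eta$ is small, $q_l>u_l$.

Give $e^l$ the precision

$$
\tau_l=\frac1{q_l-u_l}-\frac1{q_l-u_{l-1}} .
$$

For an active individual, the signal $G_l+e^l$ lowers the conditional variance of $G_l$ from $q_l-u_{l-1}$ to $q_l-u_l$. It therefore raises the explained variance of $G$ to $u_l$.

For each individual, let $\hat G$ be the linear predictor of $G$ from the signals of her active rounds, and let $u$ be its variance. Put $\varphi_l=(y-\hat G)/(1-u)$. Then

$$
\mathbb E\,\partial_y\varphi_l=\mathbb E\varphi_l^2=1+\sum_{m\le l}\alpha_m(\lambda_m-\lambda_{m-1})=x_l .
$$

So $z^l$ has precision $nx_l$, which completes the induction. The final estimator $b^{M+1}/\sqrt Z$ has limiting value at least $g(nx')-\eta$.

**Step 3: Implement the recursion.** In round $l$, for each active individual $i$, each firm publishes

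$$
\sqrt{\tau_l/K}\,(X_fb_f^l)_i+\varepsilon ,
$$

with fresh standard normal noise. Summing over firms and dividing by $\sqrt{F\tau_l}$ gives $(Xb^l)_i/\sqrt Z+e_i^l$. Each firm then publishes its coordinates of $(\sqrt Z/N)X'r^l+\zeta^l$. By induction, all $b^l$ and $r^l$ are public, so this is a Gaussian mechanism.

**Step 4: Compute the leakage.** The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so the two kinds of publication can be bounded separately.

There are $(M+1)Z$ publications of the second kind. Since $\mathbb E|r^l|^2=O(N)$, their weights have bounded expected squared norm. They contribute $O(Z)=o(NF)$.

For firm $f$ and individual $i$, the first kind contributes $\frac12\log\det(I+Q_{fi})$. Here $Q_{fi}$ is the Gram matrix of the vectors $\sqrt{\tau_l/K}\,b_f^l$ over her active rounds. By concavity, the average over firms is at most the same expression evaluated at the average Gram matrix. That matrix is bounded and converges to the covariance of $(\sqrt{\tau_l}G_l)_l$. The limit is the information carried by the signals $G_l+e^l$.

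The chain rule and Lemma 1 now give

$$
\limsup\frac{\Lambda}{NF}\le\sum_l\frac{\alpha_l}{2}\log\frac{q_l-u_{l-1}}{q_l-u_l}
\le\sum_l\alpha_l\int_{\lambda_{l-1}}^{\lambda_l}c\big(j,g(nx_{l-1})-\eta\big)\,dj .
$$

As the mesh and $\eta$ tend to zero, the right side tends to $\int_1^{x'}c(\lambda(v),g(nv))\,dv$. Let $x'\uparrow x$, let the cost of $\lambda$ approach $B(x)$, and take a diagonal sequence. This proves part 1. Together with A.3, it proves part 2. ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* For $x<\bar x$, the even schedule has finite cost. Every schedule has $\lambda(v)\ge v$, and its integrand is finite only where $\lambda(v)<\sigma^{-2}$. The integrand is therefore at least

$$
\frac{\sigma^2}{2\,[\,1-v(1-g(nv))\,]_+}.
$$

This is not integrable up to $\bar x$, because $g$ is locally Lipschitz.

The function $c(\cdot,g(nv))$ decreases up to $j^\circ(v)=1/(2(1-g(nv)))$ and increases afterwards. If $j^\circ(v)\le v$ throughout, $\lambda(v)=v$ minimizes the integrand pointwise. If $g(n)>1/2$, then $j^\circ(1)>1$, and $\lambda(v)=2v-1$ is strictly cheaper near one. ∎

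*Corollary 2.* For a Gaussian prior,

$$
j^\circ(v)=\frac{1+\rho nv}{2(1+\rho\sigma^2nv)}
$$

is concave and $j^\circ(v)/v$ is decreasing. If $g(n)\le1/2$, then $j^\circ(v)\le v$ for all $v\ge1$, and the even schedule is optimal.

If $g(n)>1/2$, then for any schedule the convex function $\lambda-j^\circ$ is negative at one and crosses zero at most once. Let $v_0$ be the crossing point, or $x$ if there is none. The line through $(1,1)$ and $(v_0,\lambda(v_0-))$ lies between $\lambda$ and $j^\circ$ everywhere on $[1,x)$. It is a schedule and has no larger cost.

When $g(n)\le1/2$, partial fractions give

$$
\frac{n}{s\,[\,n-s(1-g(s))\,]}=\frac1s+\frac{\gamma}{s_+-s}+\frac{\gamma-1}{s-s_-}.
$$

Integrating shows that (2) equals $B(s/n)$.

It remains to rule out gains from lotteries. The slope of value against leakage along the curve is $2sg'(s)[n-s(1-g(s))]/n$. Since $0<n-s(1-g(s))\le sg(s)$, its elasticity in $s$ is at most

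$$
\frac{3}{1+\rho s}-\frac1{g(s)} .
$$

This is negative, because $3g(s)/(1+\rho s)\le3/4$. The curve is therefore concave, and each of its points solves the problem in Theorem 1 for some $\kappa>0$. ∎

### A.6 Proof of Theorem 2

Append a round in which each firm publishes $\sqrt Z\hat\theta_f$ with Gaussian noise of variance $\epsilon/4$ per coordinate. This adds $O(Z)=o(NF)$ to the leakage. It produces a public estimator $\hat b$ with

$$
\mathbb E|\beta-\hat b|^2/Z=\rho-V+\epsilon/4 .
$$

Fix $s>n$ with $g(s)\le g(n)+\epsilon/4$, and put $\nu=\sigma^2+|\theta|^2$. Let $\mathcal E$ be the event that

$$
|y|^2\le sZ,\qquad |\nu-1|\le Z^{-1/4},\qquad \chi:=\max_f|\theta_f|^2/\nu\le C/F .
$$

For a large constant $C$, sub-Gaussianity and $K\ge\log Z$ give $P(\mathcal E)\to1$.

**Step 1: A comparison model.** Under $\tilde P$, let $\beta$ have the same prior, let $y$ be an independent standard Gaussian vector, and let $X=y\theta'+G$ with $G$ standard Gaussian. Run the same mechanism.

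Fix $(\theta,y)\in\mathcal E$ and the seed. Under $P$, the rows of $X$ are independent with laws $\mathcal N(y_i\theta/\nu,\,I-\theta\theta'/\nu)$. Under $\tilde P$, the firms' blocks are independent. The density of the publications given $X$ factors as $\prod_f\ell_f(H,X_f)$. Their density under $\tilde P$ is thus $\prod_f\tilde\ell_f(H)$, where $\tilde\ell_f$ integrates $\ell_f$ against $\tilde P_{X_f}$. By the Gibbs variational inequality,

$$
\begin{aligned}
\mathrm{KL}(P_H\|\tilde P_H)
&=\sum_f\mathbb E\log\frac{\ell_f(H,X_f)}{\tilde\ell_f(H)}-\mathcal I(X;H)\\
&\le\sum_f\mathcal I(X_f;H)-\mathcal I(X;H)+\sum_f\mathrm{KL}(P_{X_f}\|\tilde P_{X_f}).
\end{aligned}
$$

The Gaussian formula bounds the last sum by $O(N(\nu-1)^2+N\chi)=o(N)$.

**Step 2: Near-additivity of information.** Chen, Dafnis, and Paouris (2015, Theorem 1) prove the following. If jointly Gaussian blocks have covariance at most $p$ times its block diagonal, then for nonnegative $\phi_f$,

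$$
\mathbb E\prod_f\phi_f(X_f)\le\prod_f\big(\mathbb E\phi_f(X_f)^p\big)^{1/p}.
$$

Here the condition holds with $p=1/(1-\chi)$. Take $\phi_f^p$ to be the posterior density of $X_f$ given $H$, relative to $P_{X_f}$. The Gibbs inequality then gives

$$
\sum_f\mathcal I(X_f;H)\le p\,\mathcal I(X;H).
$$

Average over the seed and over $(\theta,y)$ conditional on $\mathcal E$. We have $\mathcal I(X;H\mid y,\theta)\le\Lambda$, and the log ratio of the two densities of $(\theta,y)$ is $o(N)$ on $\mathcal E$. So the laws of $(\theta,H)$ satisfy

$$
\mathrm{KL}\big(P(\cdot\mid\mathcal E)\,\|\,\tilde P\big)\le Cb_0N+o(N).
\tag{9}
$$

**Step 3: The loss.** Under $\tilde P$, the data amount to independent Gaussian signals of the coefficients with precision $|y|^2/Z$. Hence, for $t>0$,

$$
\tilde{\mathbb E}\big[\mathbf 1\{|y|^2\le sZ\}\,e^{-t|\beta-\hat b|^2}\big]\le m(t)^Z,
\qquad
m(t)=\mathbb E\sup_{a\in\mathbb R}\mathbb E\big[e^{-t(\beta_1-a)^2}\mid\sqrt s\,\beta_1+\xi\big].
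$$

As $t\downarrow0$, $(1-e^{-tu^2})/t$ increases to $u^2$. Monotone convergence then gives $(1-m(t))/t\to\rho-g(s)$. Fix $t$ with $-\log m(t)\ge t(\rho-g(s)-\epsilon/4)$.

The Gibbs inequality and (9) imply

$$
\liminf\frac1Z\,\mathbb E|\beta-\hat b|^2\ \ge\ \rho-g(s)-\frac\epsilon4-\frac{Cb_0n}{t}.
$$

Choosing $b_0=\epsilon t/(4Cn)$ gives $\limsup V\le g(n)+\epsilon$. ∎
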